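\documentclass[onecolumn,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A short proof of the $M$-layer loop expansion through bond dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Bethe $M$-layer construction of Altieri {\it et al.}, the average of a connected $n$-point observable is a sum over Feynman diagrams. A diagram with $L$ loops carries its field-theoretical symmetry factor, a weight asymptotic to $M^{-(L+n-1)}$, and the so-called line-connected observable in place of the Gaussian amplitude. We give a short proof of this result for a generic model on a finite graph or factor graph. It extends to infinite graphs of bounded degree whenever the series converges absolutely. We dilute the links at random, so that the observable becomes a polynomial whose coefficients are the line-connected observables. The exact weight of a diagram is then found by following its links one at a time.

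We also examine two steps left heuristic in the original work. We bound the error made by truncating the series, both for observables whose line-connected values decay at a sufficiently fast exponential rate and for bond percolation below the Bethe threshold. On the hypercubic lattice, under a decay assumption on the line-connected observables, we give a sufficient condition for multiple occupancies to be negligible at criticality, and an example in which they are not.
\end{abstract}

\maketitle

\section{Introduction}

The Bethe approximation treats a lattice as if it had no loops, and several schemes have been devised to put the loops back \cite{Efetov,MR,PS,CC}. The $M$-layer construction supplies a small parameter for this purpose. One takes $M$ copies of the lattice and permutes at random the copies of each bond, so that short loops become rare as $M$ grows. These graphs are known in combinatorics as random lifts \cite{AL}, and their relation to the Bethe free energy is due to Vontobel \cite{Vontobel}.

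The main result of Altieri, Angelini, Lucibello, Parisi, Ricci-Tersenghi and Rizzo \cite{Altieri} is that on such a lattice any observable has a diagrammatic expansion, with the symmetry factors of field theory and one power of $1/M$ per loop. No Hamiltonian is required. The result has been applied, among others, to the Ising model \cite{Ising}, to percolation \cite{Perc} and to spin glasses \cite{SG}. These works take the general rules from Ref.~\cite{Altieri}, which contains the only general derivation known to us.

In that derivation the line-connected observables are defined implicitly, by Moebius inversion on the set of fat-diagrams. An explicit formula is then proposed on a larger set of graphs, checked by a second inversion, and regrouped from edges into lines. The weights come from a sum over the layers of all vertices, with a separate discussion of diagrams that occupy a lattice point more than once.

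We replace the first group of steps by a single observation. If each link is kept with its own probability, the mean of the observable is a polynomial, and {\it the expansion says that the value of this polynomial at $(1,\dots,1)$ is the sum of its coefficients}. The coefficients can be read off directly in terms of lines, so there is nothing to invert or to regroup. We also avoid the sum over layers: a diagram can be followed from the external sites in only one way, and its weight is the probability that this attempt succeeds. One product gives this probability exactly, with or without multiple occupancies.

The tools have well-known precedents. Expansions in subgraph weights go back to the classical work on lattice series and percolation \cite{Sykes}. Our polynomial is the multilinear extension of a set function \cite{Owen}. Revealing random permutations along a walk is the method of Broder and Shamir \cite{BS}, and our exact weight is a rooted form of a formula used by Nica \cite{Nica} and by Linial and Puder \cite{LP}. Our contribution is to obtain the $M$-layer rules from these elementary ideas. No result of the cited papers is assumed.

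Section~\ref{sec:layer} recalls the construction. The theorem is stated in Sec.~\ref{sec:statement}, and its whole proof is contained in Secs.~\ref{sec:dilution}--\ref{sec:weight}. Section~\ref{sec:critical} deduces the Feynman rules near the critical point. It also discusses, under explicit hypotheses, the truncation of the series and the role of multiple occupancies. The appendices serve only that section.

\section{The Bethe $M$-layer lattice}
\label{sec:layer}

Let $\Lambda$ be a simple graph with degrees at most $c$, where $c\ge2$. A factor graph is treated as a bipartite graph. We speak of {\it points} and {\it bonds} for $\Lambda$, and of {\it sites} and {\it links} for the $M$-layer lattice $\Lambda_M$. Above each point there is a stack of $M$ sites. Above each bond there are $M$ links, which form a uniformly random matching between the two stacks. Different bonds are independent, and $\langle\bullet\rangle_{rew}$ is the average over the matchings. We fix $n\ge1$ distinct {\it external sites}, lying above points $x_1,\dots,x_n$.

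Let $H$ be a finite set of links, regarded as a graph on their endpoints and the external sites. Whenever one of these sites, above $x$, has no link of $H$ above a bond $xy$, we attach to it the Bethe branch formed by the non-backtracking walks of $\Lambda$ that begin with the step $x\to y$. As in Ref.~\cite{Altieri}, we assume that the model is defined on these completed graphs, and we call $A(H)$ the value there of an observable of the external sites. Quenched disorder, if present, is drawn independently on each site and link and is averaged in $A(H)$.

Call a link {\it idle} in $H$ if it has a non-external endpoint of degree one, or if its component contains no external site. We use only two properties of $A$:
\begin{itemize}
\item[(P1)] $A(H)$ does not change when an idle link is deleted.
\item[(P2)] $A(H)$ depends on the graph $H$, its labeled external sites and its map to $\Lambda$, but not on the layer indices.
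\end{itemize}
Property (P1) holds because a dangling link, together with the branches at its free end, is exactly the branch that replaces it, while components without external sites do not affect the observable. We call $A$ {\it connected} if $A(H)=0$ unless all external sites lie in the same component of $H$.

\subsection{Example: the weight of a single line}

A path between two external sites lies above a non-backtracking walk from $x_1$ to $x_2$. Conversely, such a walk can be followed in $\Lambda_M$ from the first external site in exactly one way. If the walk visits no point twice, we arrive at a uniformly random site above $x_2$, which is the second external site with probability $1/M$. We shall see that in a general diagram one coincidence of this kind is needed for each loop and for each external site after the first.

\section{The loop expansion}

\subsection{Diagrams and statement of the result}
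\label{sec:statement}

A {\it fat-diagram} $G$ is a finite set of links, possibly empty, none of which is idle in $G$. Suppressing its non-external sites of degree two merges the links into {\it lines} and leaves a {\it Feynman diagram} $F$. This is a finite multigraph, with self-loops allowed, that has $n$ labeled external vertices, internal vertices of degree at least three, and an external vertex in each component. Feynman diagrams are taken up to isomorphism.

As in field theory, the symmetry factor $S(F)$ is the number of permutations of the half-lines that preserve the diagram and fix its external vertices. If $F$ has $I$ lines and $V$ internal vertices, its {\it order} is
\beq
r=I-V .
\eeq
For a connected diagram with $L$ loops, Euler's relation gives $r=L+n-1$. Since $3V\le 2I$, we have $I\le3r$, so each order contains finitely many diagrams.

The {\it line-connected observable} of a fat-diagram is
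\beq
A_{lc}(G)=\sum_{U}(-1)^{I-|U|}A(U),
\label{lc}
\eeq
where $U$ runs over the sets of lines of $G$, and $A(U)$ is evaluated on their links.

Given lengths $\ell_l\ge1$, with sum $|\ell|$, let $F_\ell$ be obtained from $F$ by subdividing each line $l$ into $\ell_l$ edges. A {\it projection} $\phi$ of $F$ is a choice of lengths together with a graph map $F_\ell\to\Lambda$ that sends the external vertices to $x_1,\dots,x_n$ and the edges at any one vertex to distinct bonds. In other words, the lines are non-backtracking walks that leave each vertex in distinct directions. If two vertices of $F_\ell$ lie above the same point we speak of a {\it multiple occupancy}. By (P2), Eq.~(\ref{lc}) depends only on the projection, and we write $A_{lc}(\phi)$.

\medskip
\noindent{\bf Theorem.} {\it Let $A$ satisfy (P1) and (P2). If $\Lambda$ is finite, then for every $M$
\beq
\langle A\rangle_{rew}=\sum_F\frac1{S(F)}\sum_{\phi\ {\rm of}\ F}W(\phi)\,A_{lc}(\phi).
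\label{main}
\eeq
The weight $W(\phi)$, given exactly by Eq.~(\ref{W}) below, does not depend on the model. It equals $M^{-r}$ if $\phi$ has no multiple occupancy. In all cases, with $N=|\ell|+n$,
\beq
1-\frac{N^2}{M}\;\le\;M^{r}\,W(\phi)\;\le\;\left(1+\frac{N^2}{M}\right)^{r}.
\label{bounds}
\eeq
If $A$ is connected, only connected diagrams contribute, and $r=L+n-1$. The same holds for infinite $\Lambda$ whenever the series (\ref{main}) converges absolutely, the observable being then the limit of $A(H)$ as $H$ increases to $\Lambda_M$.}

\subsection{The expansion on a fixed lattice}
\label{sec:dilution}

Fix the matchings and a finite set of links $H$. Keep each link $e\in H$ independently with probability $t_e$, and let $\Phi_H(t)$ be the mean of $A$ on the set of kept links. This is a polynomial of degree at most one in each variable, and $A(H)=\Phi_H(1,\dots,1)$ is the sum of its coefficients. To find the coefficient of $\prod_{e\in G}t_e$, we set the other variables to zero, which turns $\Phi_H$ into $\Phi_G$.

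If $G$ has an idle link $e$, this link is idle in every subset of $G$ that contains it. By (P1), $\Phi_G$ does not depend on $t_e$, and the coefficient is zero.

Otherwise $G$ is a fat-diagram. Once a line has lost a link, the rest of it can be deleted by (P1), so only the set $U$ of intact lines matters. The lines are intact independently, with probabilities $t_l=\prod_{e\in l}t_e$. Hence
\beq
\Phi_G(t)=\sum_U A(U)\prod_{l\in U}t_l\prod_{l\notin U}(1-t_l),
\eeq
and the coefficient of $\prod_l t_l$ is the expression (\ref{lc}). Summing the coefficients, we obtain
\beq
A(H)=\sum_{\text{fat-diagrams }G\subseteq H}A_{lc}(G).
\label{fixed}
\eeq

This triangular relation is the definition of $A_{lc}$ in Ref.~\cite{Altieri}, so the two notions agree. Two properties are visible in Eq.~(\ref{lc}). If $A$ is connected and $G$ is not, every term vanishes. Moreover, for any line $l$ the terms pair up into differences $A(U\cup\{l\})-A(U)$. Thus, if $A$ is clustering, in the sense that these differences tend to zero as $l$ becomes long, $A_{lc}$ tends to zero too.

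\subsection{The symmetry factor}
\label{sec:symmetry}

A {\it drawing} of $F$ is a choice of lengths together with an embedding of $F_\ell$ in $\Lambda_M$ that sends the external vertices to the external sites. Its image is a fat-diagram. The drawings with a given image $G$ are the isomorphisms from $F$ to the Feynman diagram of $G$. There are $S(F)$ of them for exactly one $F$, and none for the others. Therefore
\beq
\sum_{G\subseteq\Lambda_M}A_{lc}(G)=\sum_F\frac1{S(F)}\sum_{\text{drawings of }F}A_{lc}.
\eeq

Each site has exactly one link above each adjacent bond. It follows that every drawing lies above a projection. It also follows that above a given projection there is at most one drawing, since from the external sites every step is forced. Averaging over the matchings gives Eq.~(\ref{main}), where {\it $W(\phi)$ is the probability that a drawing above $\phi$ exists}.

For infinite $\Lambda$, apply the same count to $|A_{lc}|$. Absolute convergence of (\ref{main}) then says that $\sum_G|A_{lc}(G)|$ has a finite mean. Hence (\ref{fixed}) converges almost surely and in mean as $H$ increases to $\Lambda_M$, and (\ref{main}) follows.

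\subsection{The weight on the $M$-lattice}
\label{sec:weight}

If more than $M$ vertices lie above one point, then $W=0$, and (\ref{bounds}) holds because $N>M$. Otherwise we try to draw $F_\ell$ one edge at a time. At the start only the external vertices are placed. We fix an order in which each edge starts from a vertex already placed. An edge is {\it opening} if its other end is new, and {\it closing} if not. There is one opening edge for each non-external vertex of $F_\ell$, so exactly $r$ edges are closing.

Suppose that the attempt has succeeded so far, and that the next edge $e$ lies above the step $x\to y$. Let $b_e$ be the number of earlier edges above the bond $xy$. By the definition of a projection, they touch neither $e$ nor one another; in particular $b_e<M$. The link we now follow thus ends uniformly on one of the $M-b_e$ sites above $y$ that these edges have not used.
\begin{itemize}
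\item A closing edge must reach one prescribed site among them.
\item An opening edge must avoid the $a_e$ vertices already placed above $y$. These include the $b_e$ used sites, so $a_e\ge b_e$, and $M-a_e$ outcomes are favorable.
\end{itemize}
Multiplying the conditional probabilities, we find
\beq
W(\phi)=\prod_{e\ {\rm closing}}\frac1{M-b_e}\ \prod_{e\ {\rm opening}}\frac{M-a_e}{M-b_e}.
\label{W}
\eeq

Without multiple occupancies all $a_e$ and $b_e$ vanish, and $W=M^{-r}$. In general $M^rW\ge\prod(1-a_e/M)\ge1-N^2/M$. For the upper bound, the opening factors are at most one. For the closing factors, $b<M$ implies $(b+1)(M-b)\ge M$, so that
\beq
\frac{M}{M-b_e}=1+\frac{b_e}{M-b_e}\le1+\frac{b_e(b_e+1)}{M}\le1+\frac{N^2}{M}.
\eeq
This proves (\ref{bounds}) and completes the proof of the theorem. \hfill$\square$

\section{Large $M$ and critical behavior}
\label{sec:critical}

\subsection{The sum over lengths and over diagrams}

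Drawing the lines in turn, each from a vertex already placed, we see that
\beq
\#\{\text{projections of $F$ with lengths }\ell\}\le2^I(c-1)^{|\ell|}.
\label{count}
\eeq
For connected $F$ this remains true if $x_2,\dots,x_n$ are left free. The bounds (\ref{bounds}) are polynomial in $|\ell|$, so they can be summed against any exponential decay. Setting $\lambda_c=1/(c-1)$, we conclude that {\it if $|A_{lc}|\le Cz^{|\ell|}$ on the projections of $F$, with $z<\lambda_c$, then the contribution of $F$ to (\ref{main}) is}
\beq
\frac{\cA_F}{S(F)\,M^{r}}+O(M^{-r-1}),\qquad \cA_F\equiv\sum_{\phi\ {\rm of}\ F}A_{lc}(\phi).
\label{amp}
\eeq

The sum over all diagrams of high order cannot be controlled by (P1) and (P2) alone, because they leave the values $A_{lc}$ arbitrary. We prove in Appendix~\ref{app:rem} that {\it the diagrams of order at most $R$, with their exact weights, give $\langle A\rangle_{rew}$ up to $O(M^{-R-1})$}, on finite and infinite lattices, in each of two cases:
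\begin{itemize}
\item[(a)] $|A_{lc}(\phi)|\le C\,[\mathrm{e}(c+1)]^{-|\ell|}$, with the same $C$ for all diagrams;
\item[(b)] $A$ is the probability that the external sites are in one cluster of bond percolation, with any $p<\lambda_c$.
\end{itemize}

\subsection{The Feynman rules}
\label{sec:rules}

For the rest of this section $\Lambda=\bbZ^D$ with $D\ge2$ and $c=2D$, the external sites are in distinct layers, and $F$ is connected with $I\ge1$. For $0<\lambda<\lambda_c$ we put
\beq
\tau=1-\lambda/\lambda_c,\qquad m^2=(1-\lambda)\tau/\lambda .
\eeq
Let $B_{\mu\nu}(k)$ be the sum of $\lambda^{\rm length}e^{ik\cdot x}$ over the non-backtracking walks from the origin with first step $\mu$ and last step $\nu$, where $x$ is the endpoint. Appendix~\ref{app:nbw} shows that, as $m\to0$,
\beq
m^2B_{\mu\nu}(mq)\to\frac{\kappa}{1+q^2},\qquad \kappa=\frac{c-2}{c(c-1)},\qquad
|B_{\mu\nu}(k)|\le\frac{C}{m^2+k^2}\quad\text{on }[-\pi,\pi]^D .
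\label{prop}
\eeq

Suppose that $A_{lc}=g_F\lambda^{|\ell|}$ for a constant $g_F$. By the definition of a projection, the Fourier transform of $\cA_F$ in $x_2,\dots,x_n$ is exactly $g_F$ times a lattice Feynman integral with one factor $B$ per line, summed over the assignments of distinct directions at each vertex. The limit in (\ref{prop}) does not depend on the directions, so these only have to be counted. {\it For momenta of order $m\to0$, the integrand of the leading term in (\ref{amp}) is thus asymptotic to the product of}
\begin{itemize}
\item a factor $g_F\,M^{-(L+n-1)}/S(F)$ for the diagram;
\item a factor $c(c-1)\cdots(c-d+1)$ for each vertex of degree $d$;
\item a factor $\kappa/(m^2+k^2)$ for each line of momentum $k$.
\end{itemize}
These are the rules of Ref.~\cite{Altieri}. An additional factor $\ell_l^{\,j}$ in $A_{lc}$ amounts to applying $(\lambda\partial_\lambda)^j$ to the function $B$ of the line $l$.

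If the continuum integral of $\prod_l(m^2+k_l^2)^{-1}$ over the loop momenta converges, the rules give the transform of $\cA_F$, at external momenta of order $m$, up to $o(m^{DL-2I})$. For this it is enough that $A_{lc}/\lambda^{|\ell|}$ be bounded and tend uniformly to $g_F$ as $m\to0$ and all lengths diverge (Appendix~\ref{app:nbw}). If it diverges in the ultraviolet, the lattice integral must be kept. Appendix~\ref{app:ham} recovers the values of $g_F$ of the scalar cubic theory.

\subsection{The role of multiple occupancies}
\label{sec:multi}

Let $w_s(\phi)$ be the coefficient of $M^{-s}$ in $M^rW(\phi)$. A diagram of order $r$ also contributes $\sum_\phi w_sA_{lc}/S(F)$ at order $r+s$. The rules above omit these terms for $s\ge1$. Reference~\cite{Altieri} expressed, without proof, the belief that they are less divergent than the diagrams of order $r+s$. In Ref.~\cite{Ising} they were found to matter for the Ising model.

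Self-avoiding walks give a simple proof that the belief needs a hypothesis. Let $A$ be the sum of $\lambda^{\rm length}$ over the paths between two external sites. Each path is a monomial of $\Phi_H$, so $A_{lc}$ vanishes on all diagrams with loops, and the rules predict no correction. Now sum over the second external site. Every edge becomes an opening one, and Eq.~(\ref{W}) gives the correction
\beq
-\frac1M\sum_{\rm walks}\lambda^{|\ell|}\sum_e(a_e-b_e).
\eeq
All the differences are non-negative. The difference is at least one when $e$ completes an elementary square that the walk entered along a bond outside the square. The walks before and after the square each give a factor of order $1/\tau$. Thus the correction diverges at least as $\tau^{-2}$, faster than the leading term.

The exact weight also yields a sufficient condition. We prove in Appendix~\ref{app:multi} that {\it if $|A_{lc}|\le C|\ell|^{j}\lambda^{|\ell|}$ on the projections of $F$, with $C$ and $j$ independent of $\lambda$, then for all $s\ge1$ and $\epsilon>0$}
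\beq
\sum_\phi|w_s\,A_{lc}|=O\Big(1+\tau^{-s-\epsilon}\sum_\phi|A_{lc}|\Big)\qquad(\tau\to0).
\label{multi}
\eeq
Here $x_2,\dots,x_n$ may be fixed or summed over. Suppose that this hypothesis holds for each diagram, and that the total amplitude of order $r$, with or without absolute values, diverges as $\tau^{-\gamma-\rho r}$. Then (\ref{multi}) shows that multiple occupancies are subleading at every order provided $\rho>1$.

\section{Conclusions}

The $M$-layer expansion rests on three elementary facts. The line-connected observables are the coefficients of the diluted observable. Each fat-diagram is drawn $S(F)$ times. A connected drawing requires $L+n-1$ coincidences, each of probability asymptotic to $1/M$. The resulting identity is exact on finite lattices, and on infinite ones when it converges absolutely. The estimates on its truncation and on multiple occupancies need the further hypotheses of Sec.~\ref{sec:critical}. We have not addressed the resummation of the series or the independence of the critical exponents from $M$, which Ref.~\cite{Altieri} proposes on physical grounds.

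\appendix

\section{The propagator of non-backtracking walks}
\label{app:nbw}

The function $B_{\mu\nu}$ was computed with $2D\times2D$ matrices in Ref.~\cite{Altieri}, following Ref.~\cite{FH}. We give a scalar form of that computation. Put $u_\nu=\lambda e^{ik\cdot\nu}$ and $B_\mu=\sum_\nu B_{\mu\nu}$. Removing the last step of a walk gives
\beq
B_{\mu\nu}=u_\nu\,(\delta_{\mu\nu}+B_\mu-B_{\mu,-\nu}).
\eeq
Insert the same equation for $-\nu$ and use $u_\nu u_{-\nu}=\lambda^2$:
\beq
(1-\lambda^2)B_{\mu\nu}=(u_\nu-\lambda^2)B_\mu+u_\nu\delta_{\mu\nu}-\lambda^2\delta_{\mu,-\nu}.
\eeq
Summing over $\nu$ determines
\beq
B_\mu=\frac{u_\mu-\lambda^2}{1+(c-1)\lambda^2-\sum_\nu u_\nu}
=\frac{e^{ik\cdot\mu}-\lambda}{m^2+2\sum_{i=1}^D(1-\cos k_i)} .
\eeq
The last two equations imply (\ref{prop}), with $\kappa=\lambda_c(1-\lambda_c)/(1+\lambda_c)$.

Now assume that the continuum integral of $F$ converges, and take first $A_{lc}=g_F\lambda^{|\ell|}$. Represent each line momentum in $[-\pi,\pi)^D$. Momentum is then conserved at each vertex up to one of finitely many vectors of $2\pi\bbZ^D$. Rescale all momenta by $m$ and extract the factor $m^{DL-2I}$. When these vectors all vanish, (\ref{prop}) and dominated convergence give the stated limit. Otherwise the integral is at most a constant times the continuum one with a momentum of order $1/m$ entering some vertex. This tends to zero by the Riemann--Lebesgue lemma, because the real-space integrand is integrable.

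If a line is restricted to lengths at most $\ell_0$, its rescaled propagator obeys the same bound, with a constant depending on $\ell_0$, and tends to zero. Such projections therefore have total weight $\sum\lambda^{|\ell|}=o(m^{DL-2I})$. Letting $\ell_0\to\infty$ shows that only the limit of $A_{lc}/\lambda^{|\ell|}$ for long lines matters.

\section{Hamiltonian systems and the cubic theory}
\label{app:ham}

Consider spins with finitely many values, homogeneous symmetric pair interactions at finite temperature, and a homogeneous cavity distribution $Q$. Let $P$ be the one-site Bethe marginal, which is proportional to $Q^c$ times the one-site weight. Write the two-site marginal at distance $\ell$ as $P(\sigma)P(\sigma')[1+K_\ell(\sigma,\sigma')]$. Then $K_\ell$ has zero $P$-average in each argument, and summing over the interior of a line gives a factor proportional to $Q(\sigma)Q(\sigma')[1+K_\ell(\sigma,\sigma')]$. The spins at the vertices of a completed diagram thus have weight
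\beq
\prod_vP(\sigma_v)\prod_l(1+K_{\ell_l}),
\eeq
and deleting a line sets its $K$ to zero.

Assume that a single eigenvalue dominates, so that $K_\ell=\lambda^\ell[\psi(\sigma)\psi(\sigma')+o(1)]$. Let $A$ be the joint cumulant of a function $O$ of each of the $n$ external spins. Let $F$ be connected, with external vertices of degree one and internal vertices of degree three.

For long lines $A$ is a convergent power series in the kernels. Equation~(\ref{lc}) keeps the terms that contain every line, and the leading ones contain each line once. Each of these is a product of $P$-averages, among which the lines and the factors $O$ are shared. An average vanishes if at some vertex it has a single half-line and no factor $O$. Three half-lines cannot be split without leaving one alone. As $F$ is connected, all lines and all factors $O$ must lie in the same average, which gives
\beq
g_F=\langle O\psi\rangle_P^{\,n}\,\langle\psi^3\rangle_P^{\,V}.
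\eeq
These are the vertex factors of a scalar cubic theory, as found in Ref.~\cite{Altieri}.

\section{The truncation error}
\label{app:rem}

The order of a fat-diagram is the number of loops of the connected graph obtained by merging its external sites. Let $G\subsetneq G'$ be fat-diagrams. Some link of $G'\setminus G$ lies on a cycle of the merged $G'$, since otherwise $G'\setminus G$ would consist of hanging trees and would contain an idle link. Deleting this link, and then pruning idle links, leaves a fat-diagram that contains $G$ and has order one less than $G'$. Hence {\it every intermediate order is attained by a fat-diagram between $G$ and $G'$}.

Keep each link of $\Lambda_M$ with probability $p<\lambda_c$. Let $\omega$ be the set of kept links in the clusters of the external sites. It is almost surely finite, because $p(c-1)<1$. Let $Y$ be the number of fat-diagrams of order $R+1$ in $\omega$. If $Y=0$, then $\omega$ contains none of higher order either, by the previous paragraph with $G=\emptyset$. A fat-diagram $G$ with $|G|$ links lies in $\omega$ with probability $p^{|G|}$. The count of Sec.~\ref{sec:symmetry}, with (\ref{bounds}) and (\ref{count}), therefore shows that the mean of $Y$ over dilution and rewirings is $O(M^{-R-1})$.

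In case (a), take $p=1/(c+1)$, so that $(1-p)^c\ge1/\mathrm e$. Since $G$ has at most $|G|+n$ sites,
\beq
{\rm Prob}(\omega=G)\ge p^{|G|}(1-p)^{c(|G|+n)}\ge \mathrm e^{-n}\,[\mathrm e(c+1)]^{-|G|}.
\eeq
These events are disjoint. Hence $\sum_G|A_{lc}(G)|\le C\mathrm e^n$, and the theorem applies. The terms of order greater than $R$ sum to at most $C\mathrm e^n\,{\rm Prob}(Y>0)$ in absolute value, whose average is $O(M^{-R-1})$.

In case (b), $A$ is the mean of $f(\omega)$, where $f(H)$ is the indicator that $H$ connects the external sites. The polynomial $\Phi_G$ of $A$ is that of $f$ with $t_e$ replaced by $pt_e$, so $A_{lc}(G)=p^{|G|}f_{lc}(G)$. The truncated series is thus the mean of the truncation of
\beq
f(\omega)=\sum_{G\subseteq\omega}f_{lc}(G),\qquad |f_{lc}(G)|\le2^I\le8^{r}.
\eeq
If $Y=0$ this truncation is exact. If $Y>0$, the union of all fat-diagrams in $\omega$ is a fat-diagram of order greater than $R$. Each one of order at most $R$ then lies inside one of order $R+1$, which contains at most $8^{R+1}$ fat-diagrams, these being unions of its lines. In both cases the error is at most $(1+8^{2R+1})Y$, and its mean is $O(M^{-R-1})$.

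\section{The bound on multiple occupancies}
\label{app:multi}

Let $v\le N$ be the largest number of vertices of $F_\ell$ above one point, so that $a_e,b_e\le v$. By (\ref{W}),
\beq
M^rW=\frac{\prod_{e\ \rm opening}(1-a_e/M)}{\prod_e(1-b_e/M)},\qquad\text{whence}\qquad
|w_s|\le\Big(\sum a_e+\sum b_e\Big)^s\le(2|\ell|v)^s .
\eeq
Put $\delta=\epsilon/(2s)$. The projections with $|\ell|\le\tau^{-1-\delta}$ and $v\le\tau^{-\delta}$ give the second term of (\ref{multi}). Those with $|\ell|>\tau^{-1-\delta}$ contribute $O(1)$, since by (\ref{count}) their sum at fixed $|\ell|$ is at most a polynomial in $|\ell|$ times $(1-\tau)^{|\ell|}$.

For the remaining projections, $|w_s||\ell|^j$ is bounded by a fixed power of $1/\tau$, and some line visits one point at least $h=\lceil\tau^{-\delta}/I\rceil$ times. Fix an integer $J$ and cut that line at $J$ of these visits, which can be done in at least $\binom hJ$ ways. We obtain two open walks, possibly empty, and $J-1$ closed ones. By (\ref{prop}), the non-backtracking walks from a given point have total weight $O(1/\tau)$. Integrating the bound in (\ref{prop}) over $k$ shows that the closed ones have total weight $O(|\ln\tau|)$, because $D\ge2$. Bounding each of the other lines by $O(1/\tau)$, we get
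\beq
\sum\lambda^{|\ell|}=O\!\left(\binom hJ^{-1}\tau^{-I-1}|\ln\tau|^{J-1}\right)
=O\!\left(\tau^{\delta J-I-1}|\ln\tau|^{J-1}\right).
\eeq
For $J$ large enough these projections also contribute $O(1)$, which proves (\ref{multi}).

\end{document}
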